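# SHARP RECOVERABILITY OF LOW-RANK HYPERSPECTRAL IMAGES FROM ANY NUMBER OF SENSORS IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovery guarantees for hyperspectral super-resolution usually require each dimension of the scene to be observed at full resolution by some sensor. In this paper, we consider an image of rank $R$ seen by any number of known sensors, all of which may be degraded both spatially and spectrally. We assume that the spatial operators are in general position. This holds for untruncated Gaussian blur on square grids, for almost all widths, pitches, orientations and offsets. For generic images and spectral responses, we prove that noiseless recoverability is governed by subspace inequalities of Brascamp–Lieb type. The solution is unique if they hold strictly, there are finitely many solutions if they hold, and there is a continuum if one fails. For arbitrary spectral responses, the criterion is sharp to within $2R$ pixels per sensor. For spatial operators with independent normal entries and fixed sampling ratios, a strict version of the criterion for all images gives a noise gain independent of the number of pixels.

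## 1. INTRODUCTION

Hyperspectral super-resolution (HSR) reconstructs a super-resolution image (SRI) from degraded views of one scene [1]. Classically there are two views: a hyperspectral image (HSI) with few pixels, and a multispectral image (MSI) with few bands. Coupled low-rank models guarantee exact recovery in this setting [2, 3, 4].

Prévost, Chainais and Boyer [5] asked how to exploit the low-resolution information in the two images, and how to loosen the resulting restrictions on the ranks. They pointed out that their model has a special feature: every dimension is seen at full resolution in at least one observation. Their algorithm and their guarantees both rest on it.

This feature disappears when a scene is acquired by many coarse instruments with different grids and filters. Low-resolution information is then all there is. Algorithms exist for such data [6], but, to our knowledge, it is not known which collections of sensors determine the image. Counting samples and unknowns does not answer the question, as Section 4.2 shows.

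In this paper, we answer it for the low-rank (linear mixing) model and sensors in general position. The criterion compares samples and unknowns on *every subspace of spectra*. Our main result, Theorem 3.2, shows that for generic images and spectral responses these comparisons are the only obstruction to recovery, up to one scalar sample. It holds for all ranks, all sensor sizes and any number of sensors. Theorem 3.1 treats arbitrary spectral responses with a margin of $2R$ pixels per sensor. Theorem 3.6 treats noise and model error for random spatial operators.

Section 2 presents the model, earlier work and the criterion. Section 3 contains the recoverability results. Section 4 derives explicit thresholds, including one for the Tucker model.

**Notation.** Matrices are bold and subspaces are not. We write $\boxtimes$ for the Kronecker product and $x_+=\max(x,0)$. The Grassmannian of $k$-dimensional subspaces of $\mathbb C^n$ is $\mathrm{Gr}(k,n)$, and $S^\perp$ is the annihilator of $S$ for the bilinear form $x^{\mathsf T}y$. Real subspaces are identified with their complexifications. A property is *generic* if it holds outside a proper algebraic subset. We use two standard facts about a Zariski-closed subset of $X\times\mathrm{Gr}(k,n)$: its projection to $X$ is closed, and the dimension of its fibers is upper semicontinuous on $X$.

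## 2. HYPERSPECTRAL SUPER-RESOLUTION WITH SEVERAL SENSORS

### 2.1. Problem statement and observation model

Let the SRI have $N=IJ$ pixels and $K$ bands, and let $\mathbf Y\in\mathbb R^{N\times K}$ be its third unfolding. We observe

$$\mathbf Y_s=\mathbf P_s\mathbf Y\mathbf Q_s^{\mathsf T}+\mathbf E_s,\qquad s=1,\dots,m. \tag{1}$$

The spatial operators $\mathbf P_s\in\mathbb R^{N_s\times N}$ and the spectral responses $\mathbf Q_s\in\mathbb R^{K_s\times K}$ are known, with $N_s\le N$ and $K_s\le K$. The $\mathbf E_s$ are noise terms. The classical problem has $m=2$, $\mathbf Q_1=\mathbf I$ and $\mathbf P_2=\mathbf I$.

A scene with $R\le\min(N,K)$ materials is modeled as

$$\mathbf Y=\mathbf A\mathbf C^{\mathsf T},\qquad \mathbf A\in\mathbb R^{N\times R},\quad \mathbf C\in\mathbb R^{K\times R}, \tag{2}$$

where both factors are unknown and unconstrained. We write $M$ and $W$ for the column spaces of $\mathbf A$ and $\mathbf C$. A *solution* is a matrix of rank at most $R$ with the same noiseless observations as $\mathbf Y$. The image is *recoverable* if it is the only solution.

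Our main example of spatial operator follows Wald's protocol [7], except that each sensor has its own grid. A *Gaussian-blur sensor* has pixels indexed by $N_s$ distinct points $u\in\mathbb Z^2$, and

$$[\mathbf P_s]_{u,v}=\exp\!\big(-\kappa_s\|x_s(u)-v\|^2\big),\qquad x_s(u)=t_s+\begin{bmatrix}a_s&-b_s\\ b_s&a_s\end{bmatrix}u, \tag{3}$$

where $v$ runs over the $I\times J$ grid. Its *geometry* $(\kappa_s,a_s,b_s,t_s)\in(0,\infty)\times\mathbb R^4$ gives the blur width, the pitch, the orientation and the offset.

### 2.2. State of the art and its limitations

The guarantees of [2, 3, 4, 5] take the spatial factors from the MSI and the spectral factor from the HSI. Recovery from row and column measurements [8] has the same structure. In [5], each high-resolution basis is multiplied on the right by a square matrix computed from the other image. When that matrix is invertible, the estimated subspace does not change.

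The coupled model of [9] allows many datasets. It requires one of them to be identifiable alone, and each mode to be measured at full resolution by some dataset. The sampling schemes of [10] rely on the identifiability of individual subtensors. For model (1), uniqueness of the abundances was examined in [6] through the Fisher information matrix.

Sharp results are available for unrelated scalar measurements. With generic linear forms, one measurement more than the dimension of the model suffices [11], and rank-one forms are treated in [12]. These results do not apply to (1) in general, because the $N_sK_s$ samples of a sensor share the same two operators.

Several of our tools come from other fields. The induction in Lemma 3.3 is adapted from Schofield's work on general representations of quivers [13]; see also Belkale's proof of Horn's conjecture [14]. When all operators are generic, the kernel dimension in that lemma is a case of Schofield's formula. The Wronskian argument in Proposition 2.2 is due to Eisenbud and Harris [15], and it also underlies the subspace designs of [16]. The first part of Theorem 3.1 parallels the threshold arguments for random and subspace-design codes in [17, 18]. Our contributions are the treatment of the rank constraint as one more sensor, the global uniqueness theorem, the general position of the sensors (3), and the noise bound.

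### 2.3. Proposed criterion

For a subspace $S$ of spectra, define

$$\mu(S)=\sum_{s=1}^m N_s\dim(\mathbf Q_sS),\qquad \nu_W(S)=R\dim S+(N-R)\dim(S\cap W). \tag{4}$$

The sensors impose at most $\mu(S)$ independent equations on a perturbation whose rows lie in $S$.

To interpret $\nu_W$, let $\mathbf Y$ have rank $R$. Choose $\mathbf P_0$ and $\mathbf Q_0$ with kernels $M$ and $W$, and with $N_0=N-R$ and $K_0=K-R$ rows. The tangent space at $\mathbf Y$ to the matrices of rank $R$ is

$$\{\boldsymbol\Delta:\ \mathbf P_0\boldsymbol\Delta\mathbf Q_0^{\mathsf T}=\mathbf 0\}. \tag{5}$$

To first order, the rank constraint is therefore an additional sensor, with $N-R$ pixels and $K-R$ bands. The tangent vectors with rows in $S$ form a space of dimension $N\dim S-N_0\dim(\mathbf Q_0S)=\nu_W(S)$.

We define the *deficiency* as

$$\delta=\max_{0\ne S\subseteq\mathbb C^K}\big[\nu_W(S)-\mu(S)\big]=\max_{0\ne S\subseteq\mathbb C^K}\Big[N\dim S-\sum_{s=0}^mN_s\dim(\mathbf Q_sS)\Big]. \tag{6}$$

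Thus $\delta\le0$ means that $\dim S\le\sum_{s=0}^m(N_s/N)\dim(\mathbf Q_sS)$ for all $S$. These are the dimension conditions of the Brascamp–Lieb inequality [19], with the spatial sampling ratios as exponents.

The criterion involves the spatial operators only through their sizes, so some independence between them is needed.

**Definition 2.1.** *A tuple $(\mathbf P_s)$ is in general position if, for all $1\le k\le N$ and $0\le l_s\le\min(k,N_s)$,*

$$\dim\{T\in\mathrm{Gr}(k,N):\ \dim(\mathbf P_sT)\le l_s\ \text{for all }s\}\le k(N-k)-\sum_s(k-l_s)(N_s-l_s). \tag{7}$$

*A negative bound means that the set is empty.*

Taking $k=N$ shows that each $\mathbf P_s$ then has full row rank. The property is invariant under $\mathbf P_s\mapsto\mathbf G_s\mathbf P_s\mathbf G$ with $\mathbf G_s,\mathbf G$ invertible. In particular, the normalization of the rows in (3) is irrelevant.

**Proposition 2.2.** *Fix the sizes $N_s\le N$.*

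1. *The complex tuples in general position form a nonempty Zariski-open set.*
2. *Appending a generic $\mathbf P_0$ with $N_0\le N$ rows preserves general position.*
3. *Gaussian-blur sensors are in general position for almost all geometries.*

*Proof.* 1) Openness follows from the two facts recalled in the notation. To construct an example, identify $\mathbb C^N$ with the polynomials of degree less than $N$. Take distinct points $\tau_s$, and let $\mathbf P_s$ return the first $N_s$ Taylor coefficients at $\tau_s$.

The Wronskian of a basis of $T$ is a nonzero polynomial of degree at most $k(N-k)$. Its coefficients are linear in the Plücker coordinates of $T$. The resulting map $\mathrm{Gr}(k,N)\to\mathbb P^{k(N-k)}$ is a linear projection whose center misses the Grassmannian, so it has finite fibers.

Let $o_1<\dots<o_k$ be the vanishing orders at $\tau_s$ of the elements of $T$. If $\dim(\mathbf P_sT)\le l_s$, then $o_i\ge N_s+i-l_s-1$ for $i>l_s$. The Wronskian thus vanishes at $\tau_s$ to order

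$$\sum_i(o_i-i+1)\ge(k-l_s)(N_s-l_s).$$

These conditions confine it to a projective subspace whose dimension is the right-hand side of (7).

2) The set $\Omega=\{T:\dim(\mathbf P_0T)\le l_0\}$ is empty or has codimension $(k-l_0)(N_0-l_0)$. By Kleiman's theorem [20], a generic $\mathrm{GL}_N$-translate of $\Omega$ meets a given subvariety $X$ in dimension at most $\dim X-\operatorname{codim}\Omega$. Apply this to the finitely many sets in (7).

3) Read $\|x\|^2$ as $x_1^2+x_2^2$. The entries (3) are then entire functions of the geometry. A nonzero entire function vanishes on a null set of real points. By 1), it is therefore enough to find one *complex* geometry in general position. With $\mathrm i^2=-1$, take

$$\kappa_s=\tfrac12,\qquad a_s=\varepsilon\eta,\qquad b_s=\mathrm i\varepsilon\eta,\qquad t_s=\varepsilon\tau_s(1,\mathrm i).$$

Then $x_s(u)=\varepsilon\zeta_s(u)(1,\mathrm i)$, where $\zeta_s(u)=\tau_s+\eta(u_1-\mathrm iu_2)$. Hence

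$$[\mathbf P_s]_{u,v}=e^{-\|v\|^2/2}\,e^{\varepsilon\zeta_s(u)z_v},\qquad z_v=v_1+\mathrm iv_2 .$$

The $z_v$ are distinct, so their Vandermonde matrix is invertible. The span of the functions $\xi\mapsto e^{\xi z_v}$ thus has a basis $\phi_j(\xi)=\xi^j+O(\xi^N)$, $0\le j<N$. For $\varepsilon\neq0$ and an invertible $\mathbf G_\varepsilon$ independent of $s$, we get

$$[\mathbf P_s\mathbf G_\varepsilon]_{u,j}=\varepsilon^{-j}\phi_j(\varepsilon\zeta_s(u))\longrightarrow\zeta_s(u)^j\qquad(\varepsilon\to0).$$

For $\eta\ne0$, the limit evaluates polynomials at $N_s$ distinct points. An invertible row operation turns these values into divided differences. As $\eta\to0$, the latter tend to the Taylor coefficients at $\tau_s$, which form the example in 1). By openness and invariance, the tuple is in general position if we choose $\eta$ small and then $\varepsilon$ small. □

## 3. RECOVERABILITY OF THE COUPLED MODEL

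### 3.1. Deterministic recovery

We first allow arbitrary spectral responses. Let

$$\mu^-(S)=\sum_{s=1}^m(N_s-2R)_+\dim(\mathbf Q_sS),$$

which is the count (4) with $2R$ pixels removed from each sensor.

**Theorem 3.1.** *Let $\mathbf P_1,\dots,\mathbf P_m$ be in general position, and let the $\mathbf Q_s$ be arbitrary. Below, $S$ denotes a subspace of $\mathbb R^K$.*

1. *If $\mu^-(S)\ge N\dim S$ whenever $\dim S\le2R$, then every image of rank at most $R$ is recoverable. If $\mu(S)<N\dim S$ for one such $S$, then some image of rank at most $R$ is not.*
2. *Fix $W$ of dimension $R$. If $\mu^-(S)\ge\nu_W(S)$ for all $S$, then the image (2) is recoverable for almost every $\mathbf A$. Conversely, outside a null set of pairs $(\mathbf A,\mathbf C)$, the image is not recoverable if $\mu(S)<\nu_W(S)$ for some $S$.*

*Proof.* Let $\mathbf Y'\ne\mathbf Y$ be a solution. Let $\boldsymbol\Delta=\mathbf Y'-\mathbf Y$ have rank $k\le2R$, column space $T$ and row space $S$. Put $l_s=\dim(\mathbf P_sT)$ and $k_s=\dim(\mathbf Q_sS)$. For $s\ge1$, the columns of $\boldsymbol\Delta\mathbf Q_s^{\mathsf T}$ span a $k_s$-dimensional subspace of $T\cap\ker\mathbf P_s$. Hence $k_s\le k-l_s$, and

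$$\sum_{s=1}^m(k-l_s)(N_s-l_s)\ge\mu^-(S). \tag{8}$$

1) The set in (7) contains $T$, so $\mu^-(S)\le k(N-k)<Nk$. This proves the first claim. If $\mu(S)<N\dim S$, some nonzero matrix with rows in $S$ has zero observations. Its rank is at most $2R$, so it is a difference of two matrices of rank at most $R$.

2) By Proposition 2.2, $(\mathbf P_0,\dots,\mathbf P_m)$ is in general position for almost every $\mathbf A$. Write $\mathbf Y'=\mathbf A'\mathbf C'^{\mathsf T}$ with factors of full column rank, so that

$$\boldsymbol\Delta=[\mathbf A'\ \ \mathbf A]\,[\mathbf C'\ \ {-\mathbf C}]^{\mathsf T}.$$

These two factors have ranks $R+l_0$ and $R+k_0$, and at most $2R$ columns. Sylvester's inequality gives $k\ge l_0+k_0$. Therefore $(k-l_0)(N_0-l_0)\ge k_0N_0-k^2/4$. With (7) and (8), we obtain

$$k(N-k)\ge k_0N_0-k^2/4+\mu^-(S).$$

Thus $\nu_W(S)=Nk-N_0k_0>\mu^-(S)$, contrary to the assumption.

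For the converse, restrict the observation map to the manifold of rank-$R$ matrices. Outside a null set, its differential has locally constant rank. The kernel of the differential has dimension at least $\nu_W(S)-\mu(S)>0$. The constant rank theorem then gives a continuum of solutions. □

### 3.2. Generic recovery

For generic spectral responses, no margin is needed.

**Theorem 3.2.** *Fix $\mathbf P_1,\dots,\mathbf P_m$ in general position. Let $(\mathbf A,\mathbf C,\mathbf Q_1,\dots,\mathbf Q_m)$ have an absolutely continuous joint distribution. With probability 1, the deficiency $\delta$ equals a number that depends only on $N,K,R$ and the sizes $(N_s,K_s)$, and the following hold.*

1. *If $\delta<0$, then $\mathbf Y$ is recoverable.*
2. *If $\delta=0$, there are finitely many solutions.*
3. *If $\delta>0$, the solutions near $\mathbf Y$ form a manifold of dimension exactly $\delta$.*

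The proof needs more than the generic rank of the linearized problem. We must also bound the size of the set where that rank drops.

We work over $\mathbb C$, with $s=0,\dots,m$. Let $A_s$ and $B_s$ be the row spaces of $\mathbf P_s$ and $\mathbf Q_s$. The tuple $B=(B_s)$ ranges over $\mathcal B=\prod_s\mathrm{Gr}(K_s,K)$. Define

$$Z(B)=\{\boldsymbol\Delta\in\mathbb C^{N\times K}:\ \mathbf P_s\boldsymbol\Delta B_s=0\ \text{for all }s\},\qquad \chi=NK-\sum_sN_sK_s .$$

For a subspace $F\subseteq\mathbb C^K$, let

$$e_B(F)=\sum_sN_s\dim(B_s\cap F)-N\dim F .$$

Since $\dim(\mathbf Q_sF^\perp)=K_s-\dim(B_s\cap F)$, the deficiency (6) is

$$\delta(B)=\chi+\max_{F\ne\mathbb C^K}e_B(F). \tag{9}$$

The function $e_B(F)$ is upper semicontinuous in $(B,F)$, so $\delta(B)$ is upper semicontinuous in $B$. It takes its minimum on a dense open set $\mathcal B^\circ$. From now on, $\delta$ denotes this minimum, which depends only on the sizes.

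**Lemma 3.3.** *Let $(\mathbf P_0,\dots,\mathbf P_m)$ be in general position. Then*

$$\dim\{(B,\boldsymbol\Delta):\ B\in\mathcal B^\circ,\ \mathbf 0\ne\boldsymbol\Delta\in Z(B)\}\le\dim\mathcal B+\delta, \tag{10}$$

*and $\min_B\dim Z(B)=\delta_+$.*

*Proof.* Let $\rho(B)$ be the dimension of the kernel of the sum map

$$\bigoplus_sA_s\otimes B_s\longrightarrow\mathbb C^N\otimes\mathbb C^K .$$

The space $Z(B)$ is the annihilator of its image, so $\dim Z(B)=\chi+\rho(B)$. Call $\alpha=(K;K_0,\dots,K_m)$ the *format* of $B$, and let $\rho_\alpha$ be the minimum of $\rho$ over that format. The $A_s$ stay fixed throughout, while the format varies.

*Step 1: a dimension count.* Partition the pairs $(B,\boldsymbol\Delta)$ with $B\in\mathcal B$ and $\mathbf 0\ne\boldsymbol\Delta\in Z(B)$ according to $k=\operatorname{rank}\boldsymbol\Delta$ and $l_s=\operatorname{rank}(\mathbf P_s\boldsymbol\Delta)$. Let $\mathcal H$ be one of these finitely many strata.

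The choices of the column space of $\boldsymbol\Delta$ are bounded by (7). Given that space, $\boldsymbol\Delta$ has $kK$ parameters. Finally, the condition $B_s\subseteq\ker(\mathbf P_s\boldsymbol\Delta)$ has codimension $l_sK_s$. Hence

$$\dim\mathcal H-\dim\mathcal B\le k(N+K-k)-\sum_s\big[(k-l_s)(N_s-l_s)+l_sK_s\big]. \tag{11}$$

Take any $(B,\boldsymbol\Delta)\in\mathcal H$. Let $E=\ker\boldsymbol\Delta^{\mathsf T}$, and set

$$N'=N-k,\quad K'=K-k,\quad N_s'=\dim(A_s\cap E)=N_s-l_s,\quad K_s'=\dim(B_s\cap\ker\boldsymbol\Delta).$$

The space $\boldsymbol\Delta B_s$ lies in $\operatorname{im}\boldsymbol\Delta\cap\ker\mathbf P_s$, so $K_s-K_s'\le k-l_s$. Each bracket in (11) is therefore at least

$$(K_s-K_s')N_s'+(N_s-N_s')K_s=N_sK_s-N_s'K_s'.$$

Also $k(N+K-k)=NK-N'K'$. So the right-hand side of (11) is at most $\chi+\sum_sN_s'K_s'-N'K'$.

Let $B'$ be any tuple of format $\alpha'=(K';K_0',\dots,K_m')$. Its sum map sends $\bigoplus_s(A_s\cap E)\otimes B_s'$ into $E\otimes\mathbb C^{K'}$. Thus $\rho(B')\ge\sum_sN_s'K_s'-N'K'$, and

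$$\dim\mathcal H-\dim\mathcal B\le\chi+\rho_{\alpha'}. \tag{12}$$

*Step 2: for every format $\alpha$ and every $B$ of that format, some subspace $F$ satisfies $e_B(F)\ge\rho_\alpha$.* We use induction on $K$. Let $h=\chi+\rho_\alpha=\min_B\dim Z(B)$. If $h=0$, take $F=\mathbb C^K$. This includes the case $K=0$.

Suppose that $h>0$. Remove from $\mathcal B$ the closures of the projections of those strata whose projection is not dense. Above the remaining open set, every fiber has dimension at least $h$. Hence some stratum $\mathcal H$ has dense projection and dimension at least $\dim\mathcal B+h$.

For $(B,\boldsymbol\Delta)$ in this stratum, (12) gives $\rho_\alpha\le\rho_{\alpha'}$. Apply the induction hypothesis to the tuple $(B_s\cap\ker\boldsymbol\Delta)$ in $\ker\boldsymbol\Delta$. It gives $F\subseteq\ker\boldsymbol\Delta$ with $e_B(F)\ge\rho_{\alpha'}\ge\rho_\alpha$. The claim thus holds for a dense set of $B$. The set of $B$ for which it holds is closed, so it holds for all $B$.

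*Step 3: conclusion.* Let a stratum $\mathcal H$ contain a pair $(B,\boldsymbol\Delta)$ with $B\in\mathcal B^\circ$. Step 2, applied in $\ker\boldsymbol\Delta$, gives $F\subseteq\ker\boldsymbol\Delta\ne\mathbb C^K$ with $e_B(F)\ge\rho_{\alpha'}$. By (9) and (12), $\dim\mathcal H\le\dim\mathcal B+\delta$. This proves (10).

If $h>0$, the set in (10) has dimension at least $\dim\mathcal B+h$, so $h\le\delta$. Conversely, counting equations on the matrices with rows in $S$ gives $\dim Z(B)\ge\delta(B)\ge\delta$ for every $B$. Hence $h=\delta_+$. □

*Proof of Theorem 3.2.* Let $\mathcal X$ be the set of complex pairs $(\mathbf Y,\mathbf Q)$, where $\operatorname{rank}\mathbf Y\le R$ and $\mathbf Q=(\mathbf Q_1,\dots,\mathbf Q_m)$ consists of matrices of full row rank. This variety is irreducible, and

$$\dim\mathcal X=R^2+R(N-R)+\dim\mathcal B+\sum_{s=1}^mK_s^2. \tag{13}$$

A proper closed subset of $\mathcal X$ corresponds to a null set of real $(\mathbf A,\mathbf C,\mathbf Q)$. It is thus enough to argue for generic points.

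Let $\mathcal M\subseteq\mathrm{Gr}(R,N)$ be the set of $M$ for which $(\mathbf P_0,\dots,\mathbf P_m)$ is in general position, where $\ker\mathbf P_0=M$. It is open and dense by Proposition 2.2. We write $Z_M(B)$ to show the dependence on $M$.

By (5), the kernel of the linearized observations at $\mathbf Y$ is $Z_M(B)$, with $B_0=W^\perp$. Its dimension is always at least $\delta_+$. By Lemma 3.3 and semicontinuity, it equals $\delta_+$ on a dense open subset of $\mathcal X$. The constant rank theorem, applied at the real points of this subset, proves 3).

Now let $\delta\le0$. Let $\mathcal X^\circ$ be the dense open set where

$$\operatorname{rank}\mathbf Y=R,\qquad M\in\mathcal M,\qquad B\in\mathcal B^\circ,\qquad Z_M(B)=0 .$$

The map $\Psi(\mathbf Y,\mathbf Q)=\big((\mathbf P_s\mathbf Y\mathbf Q_s^{\mathsf T})_{s\ge1},\mathbf Q\big)$ is an immersion on $\mathcal X^\circ$. Its image therefore has dimension $\dim\mathcal X$, while the image of $\mathcal X\setminus\mathcal X^\circ$ has smaller dimension. So the whole fiber through a generic point lies in $\mathcal X^\circ$. This fiber is an algebraic set whose points are isolated, hence it is finite. This proves 2).

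For 1), consider the triples $(\mathbf Y,\mathbf Y',\mathbf Q)$ such that $(\mathbf Y,\mathbf Q)$ and $(\mathbf Y',\mathbf Q)$ are distinct points of $\mathcal X^\circ$ with the same image. Let $W$ be the row space of $\mathbf Y$, and let $M'$ be the column space of $\mathbf Y'$.

For $a\in M'^\perp$ and $b\in W^\perp$, we have $a^{\mathsf T}\mathbf Y'=0$ and $\mathbf Yb=0$. Hence

$$\mathbf 0\ne\boldsymbol\Delta=\mathbf Y'-\mathbf Y\in Z_{M'}(B),\qquad B_0=W^\perp .$$

A second solution thus makes the linearized problem singular at the *mixed* pair $(M',W)$.

Apply (10) for each $M'\in\mathcal M$. The possible $(M',B,\boldsymbol\Delta)$ form a set of dimension at most $R(N-R)+\dim\mathcal B+\delta$. Given $(M',B,\boldsymbol\Delta)$, the responses $\mathbf Q$ have $\sum_{s\ge1}K_s^2$ parameters. Moreover, $\mathbf Y$ has its rows in $W$ and $\mathbf Y+\boldsymbol\Delta$ has its columns in $M'$. Two choices of $\mathbf Y$ therefore differ by an element of $M'\otimes W$, which has dimension $R^2$.

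By (13), the triples $(\mathbf Y,\mathbf Y',\mathbf Q)$ form a set of dimension at most $\dim\mathcal X+\delta$. If $\delta<0$, its projection to $\mathcal X$ is not dense. Since generic fibers lie in $\mathcal X^\circ$, a generic point has no second solution. □

**Remark 3.4.** *When $\delta=0$, the solution may or may not be unique. It is unique for a classical pair with $R$ HSI pixels and $R<K$ MSI bands, where $S$ equal to the kernel of the MSI response gives equality. For $N=K=2$, $R=1$ and three sensors of size $1\times1$, a line meets the quadric $\det=0$ in two solutions. In all cases, one more sample $a^{\mathsf T}\mathbf Yb$ with generic $a,b$ separates the finitely many solutions.*

**Remark 3.5.** *The three cases can be distinguished by two rank computations on random matrices. By Lemma 3.3, $\delta\le0$ if and only if $Z(B)=0$ for generic operators, $s=0,\dots,m$. Let $f(S)$ be the bracket in (6). Then $\delta<0$ if and only if $Kf(S)+\dim S\le0$ for all $S$. This is the same test with $(N,N_s)$ replaced by $(KN+1,KN_s)$.*

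### 3.3. Recovery with noise

The results above do not bound the amplification of noise. For random spatial operators, such as those used in compressive imaging, the threshold of Theorem 3.1(1) is also the threshold for stable recovery.

**Theorem 3.6.** *Fix $R$, arbitrary responses $\mathbf Q_s$ and ratios $c_s\in(0,1]$ such that*

$$\sum_{s=1}^mc_s\dim(\mathbf Q_sS)>\dim S\quad\text{for all }S\subseteq\mathbb R^K\text{ with }1\le\dim S\le2R. \tag{14}$$

*Let $c_sN\le N_s\le N$, and let all entries of the $\mathbf P_s$ be independent $\mathcal N(0,1/N)$ variables. There is a constant $C$, independent of $N$, such that the following holds for large $N$ with probability at least $1-(m+1)e^{-N/2}$. For every matrix $\mathbf Y$ and all noise terms, every minimizer $\widehat{\mathbf Y}$ of $\sum_s\|\mathbf Y_s-\mathbf P_s\mathbf X\mathbf Q_s^{\mathsf T}\|_F^2$ over $\operatorname{rank}\mathbf X\le R$ satisfies*

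$$\|\widehat{\mathbf Y}-\mathbf Y\|_F\le C\Big(\sum_s\|\mathbf E_s\|_F+\min_{\operatorname{rank}\mathbf X\le R}\|\mathbf Y-\mathbf X\|_F\Big).$$

*Proof.* After a common rescaling, assume that $\|\mathbf Q_s\|\le1$. Let $r=\min(2R,K)$ and $\Phi\boldsymbol\Delta=(\mathbf P_s\boldsymbol\Delta\mathbf Q_s^{\mathsf T})_{s\ge1}$. Each event $\|\mathbf P_s\|>3$ has probability at most $e^{-N/2}$ [21]. Outside these events, $\|\Phi\|\le3\sqrt m$. Put $b=3\sqrt m+1$.

*Step 1: from subspaces to singular values.* The ratio of the two sides of (14) takes finitely many values, so it is at least $1+\eta$ for some $\eta>0$. Let $k_s^\gamma(S)$ be the number of singular values of $\mathbf Q_s|_S$ larger than $\gamma$. The sets

$$\Big\{S:\ \sum_sc_sk_s^\gamma(S)\ge(1+\eta)\dim S\Big\}$$

are open and grow as $\gamma$ decreases. They cover the compact set of subspaces of dimension at most $r$. Hence one $\gamma>0$ works for all these $S$.

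Let $n(\mathbf X,t)$ count the singular values of $\mathbf X$ larger than $t$. For $\operatorname{rank}\boldsymbol\Delta\le r$, let $S$ be spanned by the right singular vectors counted by $n(\boldsymbol\Delta,t)$. Then $\boldsymbol\Delta^{\mathsf T}\boldsymbol\Delta$ dominates $t^2$ times the projector on $S$, so $n(\boldsymbol\Delta\mathbf Q_s^{\mathsf T},\gamma t)\ge k_s^\gamma(S)$. Define

$$L_\varepsilon(\mathbf X)=\int_\varepsilon^\infty n(\mathbf X,t)\,\frac{dt}{t}=\sum_i\Big(\log\frac{\sigma_i(\mathbf X)}{\varepsilon}\Big)_+ .$$

Integration gives

$$\sum_sc_sL_{\gamma\varepsilon}(\boldsymbol\Delta\mathbf Q_s^{\mathsf T})\ge(1+\eta)L_\varepsilon(\boldsymbol\Delta). \tag{15}$$

*Step 2: one matrix.* For fixed $\mathbf X$ and $\theta>0$,

$$\mathbb E\,e^{-N\|\mathbf P_s\mathbf X\|_F^2/(2\theta^2)}=\prod_i\big(1+\sigma_i(\mathbf X)^2/\theta^2\big)^{-N_s/2}\le e^{-N_sL_\theta(\mathbf X)} .$$

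Take $\theta=\gamma\varepsilon$. Independence, Markov's inequality and (15) give

$$\Pr\big(\|\Phi\boldsymbol\Delta\|\le b\varepsilon\big)\le\exp\Big(\frac{Nb^2}{2\gamma^2}-(1+\eta)NL_\varepsilon(\boldsymbol\Delta)\Big). \tag{16}$$

*Step 3: all matrices.* For $\varepsilon<1$, let $\mathcal S$ be a maximal $\varepsilon$-separated set of matrices of rank at most $r$ and unit Frobenius norm. Write the SVD of each element as $\sum_{i\le r}x_iv_i^{\mathsf T}$, with $\|x_i\|=\sigma_i$ and $\|v_i\|=1$. Group the elements by the integers $\ell_i=\lceil(\log(\sigma_i/\varepsilon))_+\rceil$. The number of groups is bounded independently of $N$. With $\ell=\sum_i\ell_i$, we have

$$L_\varepsilon\ge\ell-r,\qquad \ell\ge\log\frac1{\varepsilon\sqrt r}.$$

Within a group, the possible $x_i$ are covered by $(17re^{\ell_i})^N$ balls of radius $\varepsilon/(8r)$. The possible $v_i$ are covered by $(17r/\varepsilon)^K$ such balls. Two matrices whose vectors lie in the same balls are at distance at most $\varepsilon/2$. The group thus has at most $(17r/\varepsilon)^{rK}(17r)^{rN}e^{N\ell}$ elements.

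By (16), the probability that $\|\Phi\boldsymbol\Delta\|\le b\varepsilon$ for some $\boldsymbol\Delta\in\mathcal S$ is at most

$$C_\varepsilon\exp\big(N(C_1-\eta\log(1/\varepsilon))\big).$$

Here $C_\varepsilon$ does not depend on $N$, and $C_1$ depends on neither $N$ nor $\varepsilon$. Fix $\varepsilon$ so that the exponent is at most $-N$. For large $N$, the probability is at most $e^{-N/2}$.

Outside all the exceptional events, approximation by $\mathcal S$ gives $\|\Phi\boldsymbol\Delta\|\ge\varepsilon\|\boldsymbol\Delta\|_F$ whenever $\operatorname{rank}\boldsymbol\Delta\le2R$. For any $\mathbf X$ of rank at most $R$, the optimality of $\widehat{\mathbf Y}$ then yields

$$\varepsilon\|\widehat{\mathbf Y}-\mathbf X\|_F\le2\sum_s\|\mathbf E_s\|_F+6\sqrt m\,\|\mathbf Y-\mathbf X\|_F .$$

The triangle inequality completes the proof. □

## 4. EXPLICIT THRESHOLDS

### 4.1. Choice of the Tucker ranks

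The algorithms of [3, 5] first estimate the Tucker factors and then solve a linear system for the core. Lemma 3.3 determines when this second step is well posed with any number of sensors.

**Corollary 4.1.** *Let $\mathbf Y=(\mathbf V\boxtimes\mathbf U)\mathbf G\mathbf W^{\mathsf T}$, where the known factors $\mathbf U,\mathbf V,\mathbf W$ have $R_1\le I$, $R_2\le J$ and $R_3\le K$ columns. Consider Gaussian-blur sensors. For almost all geometries, factors and spectral responses, the noiseless observations determine $\mathbf G$ if and only if*

$$\sum_{s=1}^m\min(N_s,R_1R_2)\dim(\mathbf Q_sS)\ge R_1R_2\dim S\quad\text{for all complex }S\subseteq\operatorname{span}\mathbf W .$$

*Proof.* The core is seen through the operators $\mathbf P_s(\mathbf V\boxtimes\mathbf U)$ and $\mathbf Q_s\mathbf W$. Keep $\min(N_s,R_1R_2)$ rows of each spatial operator. When $\mathbf U$ and $\mathbf V$ are the leading columns of identity matrices, these rows form Gaussian-blur sensors on an $R_1\times R_2$ grid. By Proposition 2.2 and analyticity, they are in general position for almost all geometries and factors. They then have full rank, so the discarded rows are redundant. The row spaces of the $\mathbf Q_s\mathbf W$ are generic, and Lemma 3.3 applies with an empty sensor $0$. □

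In the remaining examples, we work under the assumptions of Theorem 3.2, and all claims hold with probability 1. We write $j=\dim(S\cap W)$ and $g=\dim S-j$, so that $\nu_W(S)=Nj+Rg$.

### 4.2. HSI-MSI fusion

Suppose that one sensor is an HSI with $K$ bands and $N_H>R$ pixels. Summing over the other sensors, we have

$$\nu_W(S)-\mu(S)\le(N-N_H)j-\sum_sN_s\dim\mathbf Q_s(S\cap W)-(N_H-R)g, \tag{17}$$

with equality when $S\subseteq W$. Only subspaces of $W$ therefore matter for the sign of $\delta$.

Take $R=5$ and three MSIs, each with three bands and $p$ pixels. Counting on $S=W$ suggests the threshold $p=\frac59(N-N_H)$. The true threshold is

$$p=\tfrac23(N-N_H).$$

Indeed, the three planes $W\cap\ker\mathbf Q_s$ meet pairwise only at zero. Hence $\sum_s\dim\mathbf Q_sS\ge\frac32\dim S$ for $S\subseteq W$, and $\delta<0$ above the threshold.

On the other hand, three planes in a space of dimension five are dependent. They contain nonzero vectors with $v_1+v_2+v_3=0$. These vectors span a plane $S$ with $\dim\mathbf Q_sS\le1$ for each MSI, so $\delta>0$ below the threshold. This obstruction is not an intersection of the kernels of some of the sensors.

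### 4.3. Pansharpening

Add to the same HSI several single-band images with $N_1\ge N_2\ge\cdots$ pixels. At most $R-j$ of their responses vanish on a subspace of $W$ of dimension $j\ge1$. Any set of at most $R-j$ of them vanishes on some such subspace. By (17), the image is recoverable if

$$\sum_{s>R-j}N_s>j(N-N_H)\qquad\text{for }j=1,\dots,R.$$

It is not recoverable if one of these inequalities is strictly reversed.

### 4.4. Fusion without a full-resolution observation

**Corollary 4.2.** *Under the assumptions of Theorem 3.2, let every sensor have $p\ge R^2K$ pixels and $q<R$ bands, with $mq(R-q)>R^2$. With probability 1, the image is recoverable if*

$$mq\ge K\quad\text{and}\quad mpq>R(N+K-R),$$

*and it is not recoverable if $mq<K$ or $mpq<R(N+K-R)$.*

*Proof.* For the negative statement, take $S=\bigcap_s\ker\mathbf Q_s$ or $S=\mathbb C^K$. For the positive one, we check that $\mu(S)>\nu_W(S)$ for every $S\ne0$.

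If $j=0$, then $\mu(S)\ge pg>Rg$, because the stacked responses are injective. If $j=R$, then $\mu(S)=mpq>\nu_W(S)$.

Let $0<j<R$ and $j_s=\dim\mathbf Q_s(S\cap W)$. The restrictions $\mathbf Q_s|_W$ are generic, hence in general position. So

$$\sum_s(j-j_s)(q-j_s)\le j(R-j).$$

The function $(j-x)(q-x)$ is convex, and it is nonincreasing for $x\le\min(j,q)$. If the mean of the $j_s$ were at most $jq/R$, the left-hand side would be at least $j(R-j)\,mq(R-q)/R^2$, a contradiction. Hence $R\sum_sj_s\ge mqj+1$, and

$$\mu(S)\ge\frac{mpqj}{R}+\frac pR>Nj+RK\ge\nu_W(S).\qquad\square$$

For instance, take a $1000\times1000$ scene with $100$ bands and $10$ materials. Exactly $41$ four-band images of size $250\times250$ are needed to recover it. Without the rank constraint, at least $400$ would be needed. Each image has fewer bands than there are materials, so none of them is rank deficient, and recovery comes entirely from the coupling.

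## 5. CONCLUSION

We showed that, for spatial operators in general position, Brascamp–Lieb subspace inequalities govern the recovery of a low-rank image from any number of sensors. The criterion is sharp to within one scalar sample for generic images and spectral responses, and to within $2R$ pixels per sensor for arbitrary responses.

Three questions remain open. Exactly aligned grids and truncated blurs need not be in general position, and may obey a different criterion. Our noise bound concerns random operators, whereas Gaussian blur can be severely ill-conditioned. Finally, the estimator of Theorem 3.6 is nonconvex, and we do not provide an efficient algorithm that reaches the threshold.

## 6. REFERENCES

[1] N. Yokoya, C. Grohnfeldt, and J. Chanussot, "Hyperspectral and multispectral data fusion: A comparative review of the recent literature," *IEEE Geosci. Remote Sens. Mag.*, vol. 5, no. 2, pp. 29–56, 2017.

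[2] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," *IEEE Trans. Signal Process.*, vol. 66, no. 24, pp. 6503–6517, 2018.

[3] C. Prévost, K. Usevich, P. Comon, and D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," *IEEE Trans. Signal Process.*, vol. 68, pp. 931–946, 2020.

[4] M. Ding, X. Fu, T.-Z. Huang, J. Wang, and X.-L. Zhao, "Hyperspectral super-resolution via interpretable block-term tensor modeling," arXiv:2006.10248, 2020.

[5] C. Prévost, P. Chainais, and R. Boyer, "Improved hyperspectral super-resolution based on coupled Tucker approximation," preprint; see also hal-03617759.

[6] R. Arablouei, "Fusing multiple multiband images," arXiv:1712.04575, 2018.

[7] L. Wald, T. Ranchin, and M. Mangolini, "Fusion of satellite images of different spatial resolutions: Assessing the quality of resulting images," *Photogrammetric Eng. and Remote Sens.*, vol. 63, no. 6, pp. 691–699, 1997.

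[8] A. Wagner and O. Zuk, "Low-rank matrix recovery from row-and-column affine measurements," arXiv:1505.06292, 2015.

[9] R. A. Borsoi, K. Usevich, D. Brie, and T. Adali, "Personalized coupled tensor decomposition for multimodal data fusion: Uniqueness and algorithms," arXiv:2412.01102, 2024.

[10] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and M. Akçakaya, "Tensor completion from regular sub-Nyquist samples," *IEEE Trans. Signal Process.*, vol. 68, pp. 1–16, 2020.

[11] P. Breiding, F. Gesmundo, M. Michałek, and N. Vannieuwenhoven, "Algebraic compressed sensing," arXiv:2108.13208, 2021.

[12] Y. Li, K. Lee, and Y. Bresler, "Optimal sample complexity for stable matrix recovery," arXiv:1602.04396, 2016.

[13] A. Schofield, "General representations of quivers," *Proc. London Math. Soc.*, vol. 65, pp. 46–64, 1992.

[14] P. Belkale, "Geometric proofs of Horn and saturation conjectures," *J. Algebraic Geom.*, vol. 15, pp. 133–173, 2006.

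[15] D. Eisenbud and J. Harris, "Divisors on general curves and cuspidal rational curves," *Invent. Math.*, vol. 74, pp. 371–418, 1983.

[16] V. Guruswami and S. Kopparty, "Explicit subspace designs," *Combinatorica*, vol. 36, pp. 161–185, 2016.

[17] M. Levi, J. Mosheiff, and N. Shagrithaya, "Random Reed–Solomon codes and random linear codes are locally equivalent," in *IEEE FOCS*, 2025.

[18] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, "From random to explicit via subspace designs with applications to local properties and matroids," arXiv:2510.13777, 2025.

[19] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, pp. 1343–1415, 2008.

[20] S. L. Kleiman, "The transversality of a general translate," *Compositio Math.*, vol. 28, pp. 287–297, 1974.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 317–366. North-Holland, 2001.
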